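\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{The entropy equation with a single denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tsallis entropy, Shannon entropy, functional equation, chain rule, Kloosterman sums}

\begin{abstract}
We study the functional equation that expresses the chain rule for the entropy of degree $\alpha>0$, imposing it only on probabilities with one fixed denominator $N$. No symmetry or regularity is assumed. For $\alpha\neq1$ and $N$ large in terms of $\eps>0$, every solution agrees with a multiple of the Tsallis entropy at all fractions of denominator at most $N^{1/2-\eps}$, except possibly at $1/2$. For prime $N$, the exception is necessary and the exponent $1/2$ is optimal. For every $\alpha>0$, Shannon's case included, the equation for any infinite set of denominators implies the equation on all rational numbers.
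\end{abstract}

\maketitle

\section{Motivation and results}

Let $\alpha>0$. This paper concerns the equation
\begin{equation}\label{eq}
u(1-x)+(1-x)^\alpha u\left(\frac{y}{1-x}\right)=u(y)+(1-y)^\alpha u\left(\frac{1-x-y}{1-y}\right)
\end{equation}
for a function $u:\Qq\cap[0,1]\to\Rr$. Given an integer $N\geq2$, we call $u$ a \emph{solution of level $N$} if \eqref{eq} holds for all $x,y\in[0,1)\cap\frac1N\Zz$ with $x+y\leq1$.

The equation comes from the chain rule. Take two binary variables whose joint law is carried by three outcomes, with probabilities $x$, $y$ and $1-x-y$. Their joint information can be computed by conditioning on either variable, and \eqref{eq} says that the two answers agree. It is satisfied by the Shannon and Tsallis entropies
\[
s_1(x)=-x\log_2x-(1-x)\log_2(1-x),\qquad s_\alpha(x)=\frac{x^\alpha+(1-x)^\alpha-1}{1-\alpha}.
\]
Bennequin and Vigneaux \cite{BV} used the modular group to show that a solution of all levels satisfies $u(x)=u(1-x)$. They deduced that it is a multiple of $s_\alpha$ when $\alpha\neq1$, and suggested a broader link between conditional probabilities and arithmetic.

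Their argument applies the equation repeatedly, to fractions of smaller and smaller denominator. We ask what remains if the denominator may not change: \emph{how much of the entropy is determined by the chain rule for samples of one size?} The empirical law of a sample of size $N$ has denominator $N$, but its conditional laws can have any smaller denominator. Level $N$ is therefore a finite linear system in the values of $u$ at the Farey fractions of order $N$. It contains level $n$ when $n$ divides $N$, but for prime $N$ no lower level is visible in it. Our main result shows that it nevertheless determines the entropy almost up to denominator $\sqrt N$.

\begin{theorem}[Uniqueness]\label{main}
For every $\eps>0$ there is an $N_0$, depending only on $\eps$, with the following property. If $\alpha\neq1$ and $u$ is a solution of level $N\geq N_0$, then there is $\lambda\in\Rr$ such that $u(x)=\lambda s_\alpha(x)$ for every $x\neq1/2$ of denominator at most $N^{1/2-\eps}$.
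\end{theorem}

The proof relies on two results that hold for every $\alpha>0$. Write $\tau(n)$ for the least prime not dividing $n$, so that $\tau(n)=O(\log n)$.

\begin{theorem}[Symmetry]\label{sym}
If $n\geq3$ and $u$ is a solution of level $N>\tau(n)n^2$, then $u(x)=u(1-x)$ for every $x$ of denominator $n$.
\end{theorem}

\begin{theorem}[Descent]\label{desc}
There is an absolute constant $c_0>0$ such that any solution of level $N$ becomes, after a change of its value at $1/2$, a solution of every level $n$ with $2\leq n\leq c_0N^{1/9}$.
\end{theorem}

The exception at $1/2$ cannot be removed, and the scale $\sqrt N$ in Theorems \ref{main} and \ref{sym} is the correct one.

\begin{theorem}[Optimality]\label{opt}
Let $\alpha>0$ and let $N$ be a sufficiently large prime. For $x_0=1/2$, and also for some $x_0\neq1/2$ of denominator at most $4\sqrt{N\log N}$, there is a solution of level $N$ that is nonzero at $x_0$ and vanishes at every other fraction of denominator at most $N/2$.
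\end{theorem}

The symmetric form of \eqref{eq} is the fundamental equation of information, which goes back to Tverberg \cite{Tv}; see \cite{AD} for its history. Kannappan and Ng \cite{KN} found the measurable solutions of \eqref{eq} on $[0,1]$ for $\alpha=1$, and \cite{BV} treats every $\alpha>0$. For $\alpha\neq1$, Dar\'oczy \cite{Da} solved the symmetric equation with no regularity hypothesis. The results closest to ours are \cite[Cor.~1.4]{BV}, recalled above, and that of J\"ackle and Keller \cite[Prop.~5]{JK}, who characterize the Tsallis entropy by the chain rule for all rational probability vectors. Both assume the chain rule for all denominators, and we know of no earlier result for a single one. Theorem \ref{desc} strengthens the former as follows.

\begin{cor}\label{cor}
Let $\alpha>0$ and let $S$ be a set of integers $\geq2$. The levels in $S$ imply all levels if and only if $S$ is infinite. In that case their common solutions are the multiples of $s_\alpha$ if $\alpha\neq1$, and the functions $-x\ell(x)-(1-x)\ell(1-x)$ if $\alpha=1$. Here $\ell:\Qq_{>0}^\times\to\Rr$ is any homomorphism, and $0\,\ell(0)=0$.
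\end{cor}

For instance, it is enough to assume the chain rule for the laws that can be simulated by a bounded number of fair coin tosses.

As in \cite{BV}, we start from a two-term relation satisfied by the failure of symmetry. The new observation is that, at level $N$, the failure of \eqref{eq} at lower levels satisfies a relation of the same kind, in one more dimension. Both failures vanish along certain closed chains of conditionings. Finding such chains near the scale $\sqrt N$ requires Karatsuba's method for short Kloosterman sums \cite{Ka}. For $\alpha=1$ we do not know whether the exponent $1/9$ in Theorem \ref{desc} can be replaced by $1/2-\eps$.

\section{Conditionings of integer vectors}

We use the classical cocycle form of the equation (cf.\ \cite{AD,JKT}). For positive integers $a,b,c$, put
\begin{align*}
F(a,b)&=(a+b)^\alpha u\left(\frac a{a+b}\right),\qquad H(a,b)=F(a,b)-F(b,a),\\
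R(a,b,c)&=F(a,b)+F(a+b,c)-F(b,c)-F(a,b+c).
\end{align*}
These functions are homogeneous of degree $\alpha$. The cases $x=0$, $y=0$ and $x+y=1$ of \eqref{eq} amount to $u(0)=u(1)=0$. In the remaining cases, set $x=c/N$ and $y=a/N$. We find that $u$ is a solution of level $N$ if and only if $u(0)=u(1)=0$ and
\[
R(a,b,c)=0\quad\text{whenever }a+b+c=N.
\]
For any $u$, expanding the definitions gives
\begin{equation}\label{pent}
R(a,b,c)+R(a,b+c,d)+R(b,c,d)=R(a+b,c,d)+R(a,b,c+d),
\end{equation}
which we call the \emph{pentagon} of $(a,b,c,d)$. It also gives
\begin{align}
R(a,b,c)+R(b,c,a)+R(c,a,b)&=H(a+b,c)+H(b+c,a)+H(c+a,b),\label{cyc}\\
R(a,b,c)+R(c,b,a)&=H(a,b)+H(a+b,c)-H(b,c)-H(a,b+c).\label{rev}
\end{align}

Let $\Delta_m$ be the set of $m$-tuples of positive integers with sum $N$. For $X,X'\in\Delta_m$, write $X\xrightarrow{\rho}X'$ if $X'_i=\rho X_i$ for all indices $i$ with at most one exception. This means that the laws $X/N$ and $X'/N$ agree after conditioning on the complement of one outcome. A function $\phi:\Delta_m\to\Rr$ is \emph{conditionally homogeneous} if
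\[
X\xrightarrow{\rho}X'\quad\Longrightarrow\quad\phi(X')=\rho^\alpha\phi(X).
\]
This property is preserved by permutations of the coordinates. If two chains of arrows lead from $X$ to the same point, and the products of their ratios differ, then $\phi(X)=0$.

\begin{lem}\label{hom}
Let $u$ be a solution of level $N$. Then $H(a,b)=0$ whenever $a+b=N$. Moreover, the functions $(a,b,c)\mapsto|H(a,b)|$ on $\Delta_3$ and $(a,b,c,d)\mapsto|R(a,b,c)|$ on $\Delta_4$ are conditionally homogeneous.
\end{lem}

\begin{proof}
Put $\psi(k)=H(N-k,k)$, so that $\psi(N-k)=-\psi(k)$. By \eqref{cyc}, $\psi(a+b)=\psi(a)+\psi(b)$ for $a+b<N$. Hence $\psi(k)=k\psi(1)$, and $\psi(N-1)=-\psi(1)$ forces $\psi=0$.

Now \eqref{rev} gives $H(a,b)=H(b,c)$ on $\Delta_3$. On $\Delta_4$, three terms of \eqref{pent} vanish, leaving $R(a,b,c)=-R(b,c,d)$. Both functions in the statement are thus invariant under cyclic shifts. They transform as required when the exceptional index is the last one, and therefore for every index.
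\end{proof}

\section{Symmetry: proof of Theorem \ref{sym}}

Let $x=p/n$ be in lowest terms, and put $q=n-p$. We must show that $H(p,q)=0$. If $n$ divides $N$, this follows from Lemma \ref{hom} and homogeneity, so assume that it does not.

For $t$ coprime to $n$, define $s'\in\{1,\dots,n-1\}$ by $qs't\equiv N\pmod n$, and put $s=n-s'$. One of the choices $t=1$, $t=\tau(n)$ gives $s'\neq p$. Indeed, if the first gives $p$, then the second gives $p/\tau(n)$ modulo $n$, and $1<\tau(n)<n$. Fix such a $t$. Since $ps\equiv qs'\pmod n$ and $N>n^2t$, the numbers
\[
k=\frac{N-qs't}{n},\qquad k'=\frac{N-pst}{n}
\]
are positive integers. The three triples in the chain
\[
(pk,\,qk,\,qs't)\xrightarrow{s/q}(s'k',\,sk,\,ss't)\xrightarrow{p/s'}(pk',\,qk',\,pst)
\]
have sum $N$. The first is also joined to the last by a single arrow, of ratio $k'/k$. As $ps-qs'=n(p-s')\neq0$, one of the numbers $ps/(qs')$ and $k'/k$ is greater than $1$ and the other is smaller. Lemma \ref{hom} gives $H(pk,qk)=0$. \qed

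\medskip
For example, at level $19$ the chain $(5,10,4)\to(12,5,2)\to(6,12,1)$ proves that $u(1/3)=u(2/3)$. Similar configurations of lattice lines through the vertices of a triangle occur, for a different purpose, in \cite{CR}.

\section{Descent: proof of Theorem \ref{desc}}

The next lemma provides closed chains in $\Delta_4$.

\begin{lem}\label{cycle}
Let $u$ be a solution of level $N$. Let $p<q$ be coprime positive integers, let $h,c$ be positive integers, and put
\[
n=p+q,\qquad w=q(n-1),\qquad z=nh+c.
\]
Suppose that positive integers $h_1,t$ satisfy
\begin{equation}\label{cond}
nh_1\equiv z\ (\mathrm{mod}\ w),\qquad h_1\leq\frac z{2n},\qquad phh_1t\equiv N\ (\mathrm{mod}\ z),\qquad4z^2t\leq N.
\end{equation}
Then $R$ vanishes at every permutation of $(ph,qh,c)$.
\end{lem}

\begin{proof}
Put $e=(z-nh_1)/w$ and $h_2=h_1+(q-1)e$. These are positive integers. From $w-p=n(q-1)$ we get
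\[
z=nh_1+we=nh_2+pe,\qquad wh_2-ph_1=(q-1)z.
\]
Consequently
\[
k_1=\frac{N-whh_2t}{z},\qquad k_2=\frac{N-phh_1t}{z}
\]
are integers, and $k_2-k_1=(q-1)ht>0$. It follows that $ek_1+hh_2t=ek_2+hh_1t$. Call this number $T$. Then
\begin{equation}\label{sums}
N=nh_1k_1+wT=nh_2k_2+pT.
\end{equation}

Put $D=h_1h_2t$ and $E=T-D$. We check that $k_1$ and $E$ are positive. Since $h,h_1,h_2<z/n$ and $w<n^2$, we have $whh_2t<z^2t\leq N/4$, so $k_1>3zt$. Also $e\geq z/(2w)>z/(2n^2)$. Hence $T>ek_1>z^2t/n^2>D$.

Consider the quadruples
\begin{align*}
X_0&=(phk_1,\ qhk_1,\ ck_1,\ whh_2t),\\
X_1&=(ph_1k_1,\ qh_1k_1,\ wE,\ wD),\\
X_2&=((n-1)h_2k_2,\ h_1k_1,\ (n-1)E,\ (n-1)D),\\
X_3&=(ph_2k_2,\ qh_2k_2,\ pE,\ pD),\\
X_4&=(phk_2,\ qhk_2,\ ck_2,\ phh_1t).
\end{align*}
The sums of $X_0$ and $X_4$ equal $N$ by the definition of $k_1,k_2$, and those of $X_1$ and $X_3$ by \eqref{sums}. By \eqref{sums} again, $n$ times the sum of $X_2$ is
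\[
(n-1)(N-pT)+(N-wT)+n(n-1)T=nN.
\]
So all five lie in $\Delta_4$. We have
\[
X_0\xrightarrow{h_1/h}X_1\xrightarrow{1/q}X_2\xrightarrow{p/(n-1)}X_3\xrightarrow{h/h_2}X_4,
\qquad X_0\xrightarrow{k_2/k_1}X_4,
\]
the exceptional indices being $3,1,2,3$ and $4$, in this order. The ratios of the first chain multiply to $ph_1/(wh_2)<1$, whereas $k_2/k_1>1$. Every conditionally homogeneous function therefore vanishes at $X_0$. Apply this to $|R|$ composed with a permutation of the first three coordinates, and divide by $k_1^\alpha$.
\end{proof}

Given $u$, put $\kappa=3^{-\alpha}R(1,2,3)$. Let $\tilde u$ agree with $u$, except that
\begin{equation}\label{tilde}
\tilde u(1/2)=u(1/2)-2^{-\alpha}\kappa.
\end{equation}
The associated functions satisfy $\tilde F(a,a)=F(a,a)-\kappa a^\alpha$, and $\tilde R(a,b,c)=R(a,b,c)$ unless
\begin{equation}\label{exc}
a=b,\quad b=c,\quad a+b=c\quad\text{or}\quad a=b+c.
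\end{equation}

\begin{proof}[Proof of Theorem \ref{desc}]
Let $Q=\lfloor(N/256)^{1/9}\rfloor$. We show that $\tilde u$ is a solution of every level $\leq Q/9$, provided that the interval $J=(2Q^3,4Q^3]$ contains more than $Q^2$ primes. This holds for large $N$ by the prime number theorem. For the remaining $N$, a small enough $c_0$ makes the theorem vacuous.

\emph{Step 1: $R(a,b,c)=0$ if $z=a+b+c$ is a prime in $J$, $a\neq b$, and $(a+b)/\gcd(a,b)\leq Q$.}
Write $\{a,b\}=\{ph,qh\}$ as in Lemma \ref{cycle}, so that $n\leq Q$. Since $\gcd(n,w)=1$, the first condition in \eqref{cond} has a solution $1\leq h_1\leq w$. The second holds because $w<n^2<z/(2n)$. The numbers $p,h,h_1$ are smaller than the prime $z$, so the third has a solution $1\leq t\leq z$. Finally $4z^2t\leq256Q^9\leq N$.

\emph{Step 2: $R(a,b,c)=0$ if $a\neq b$, $c>a+b$ and $a+b+c\leq Q$.}
Cut $J$ into $Q$ intervals of length $2Q^2$, and each of these into residue classes modulo $a$. There are at most $Q^2$ pieces, so one contains two primes $z'<z$. Put $g=(z-z')/a<2Q^2$ and $d=z-g(a+b+c)>0$. In the pentagon of $(ga,gb,gc,d)$, each of the last four triples has sum $z$ or $z'$ and satisfies the hypotheses of Step 1. Hence $R(ga,gb,gc)=0$.

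\emph{Step 3: $\tilde R(a,b,c)=0$ if $c>a+b$ and $a+b+c\leq Q/3$.}
For $a\neq b$ this is Step 2. For $a=b$, Step 2 reduces the pentagon of $(a,2a,3a,3c)$ to $R(a,2a,3a)=R(3a,3a,3c)$. Thus $R(a,a,c)=\kappa a^\alpha$, which is the claim.

\emph{Step 4.} Suppose that $\sigma=a+b+c\leq Q/9$, and consider the pentagon of $(a,b,c,2\sigma)$ for $\tilde R$. Its last four terms vanish by Step 3, so $\tilde R(a,b,c)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $S$ is finite, take $n\geq3$ larger than all its elements. The indicator function of $\{1/n\}$ solves the levels in $S$. It does not solve all levels, by Theorem \ref{sym}.

Let $S$ be infinite and let $u$ solve the levels in $S$. Formula \eqref{tilde} does not involve $N$, so $\tilde u$ solves all levels. For $N\in S$ with $N\geq5$, we get $\kappa=R(1,1,N-2)-\tilde R(1,1,N-2)=0$. Hence $u=\tilde u$.

For $\alpha\neq1$, the solutions of all levels are the multiples of $s_\alpha$ by \cite[Cor.~1.4]{BV}, or by Theorem \ref{main} applied to $\tilde u=u$ as in Section \ref{uniq}. For $\alpha=1$ the argument is standard. Define $g(1)=0$ and $g(n+1)=g(n)-F(n,1)$. Induction on $b$, using $R(a,b,1)=0$, gives $F(a,b)=g(a)+g(b)-g(a+b)$. By homogeneity, $a\mapsto g(ma)-mg(a)$ is additive, so it equals $ag(m)$. Thus $\ell(n)=-g(n)/n$ extends to a homomorphism, and $u$ has the stated form. Conversely, the function $g(n)=-n\ell(n)$ always yields a solution.
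\end{proof}

\section{Uniqueness: proof of Theorem \ref{main}}\label{uniq}

In Step 1 above, $t$ could be as large as $z$. To reach the exponent $1/2$ we need $t\leq z^\eps$. The following lemma is a consequence of Karatsuba's method \cite{Ka}; see also \cite[\S4.1 and \S6.1]{BG}. We include the proof of the form that we need. A bar denotes inversion modulo $z$.

\begin{lem}\label{kar}
For every $\eps>0$ there is $\eta>0$ such that the following holds for all large $z$. If $\gcd(b,z)=1$ and $I$ is a set of at least $z^{1-\eta}$ consecutive integers, then there is a positive integer $t\leq z^\eps$, coprime to $z$, such that $b\bar t$ is congruent modulo $z$ to an element of $I$.
\end{lem}

\begin{proof}
Fix an integer $r\geq2$ with $2/(2r-1)\leq\eps$; implied constants may depend on $r$. Put $P=(z/2r)^{1/(2r-1)}$. Let $\mathcal P$ be the set of primes in $(r,P]$ not dividing $z$. Its cardinality $K$ satisfies $K\gg P/\log P$.

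For $\mu\in\Zz/z\Zz$, let $\nu(\mu)$ count the tuples in $\mathcal P^r$ with $\sum\bar x_i\equiv\mu$. If $\sum\bar x_i\equiv\sum\bar y_i$, then $(\sum1/x_i-\sum1/y_i)\prod x_iy_i$ is a multiple of $z$ of absolute value at most $rP^{2r-1}<z$. So it is zero. As the primes exceed $r$, the $y_i$ are then a permutation of the $x_i$. Therefore $\sum\nu^2\leq r!K^r$.

For $j\geq1$, put $S_j=\sum_{x,y\in\mathcal P}\exp(2\pi i\,jb\bar x\bar y/z)$. By H\"older's inequality in $x$, there are numbers $\theta_x$ of modulus $1$ such that
\[
|S_j|^r\leq K^{r-1}\sum_\mu\nu(\mu)|V(\mu)|,\qquad V(\mu)=\sum_{x\in\mathcal P}\theta_x\exp(2\pi i\,jb\mu\bar x/z).
\]
Orthogonality and the Cauchy--Schwarz inequality give $\sum|V|^{2r}\leq z\gcd(j,z)\sum\nu^2$. We also have $\sum\nu=K^r$ and
\[
\sum\nu|V|\leq\Big(\sum\nu\Big)^{1-1/r}\Big(\sum\nu^2\Big)^{1/(2r)}\Big(\sum|V|^{2r}\Big)^{1/(2r)}.
\]
For $j\leq\sqrt P$, these bounds combine to
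\[
\frac{|S_j|}{K^2}\leq\left(\frac{r!\sqrt{jz}}{K^r}\right)^{1/r^2}\ll P^{-1/(5r^2)}.
\]
By the Erd\H os--Tur\'an inequality, the discrepancy modulo $1$ of the $K^2$ points $b\bar x\bar y/z$ is
\[
\ll P^{-1/2}+\sum_{j\leq\sqrt P}\frac{|S_j|}{jK^2}\ll P^{-1/(5r^2)}\log P.
\]
This is $o(z^{-\eta})$ for a suitable $\eta>0$. Some $t=xy\leq P^2\leq z^\eps$ therefore has the required property.
\end{proof}

We now recover, up to the scale $N^{1/2-\eps}$, three families of instances of the equation.

\begin{lem}\label{three}
Let $0<\eps<1/2$, let $N$ be large in terms of $\eps$, and let $u$ be a solution of level $N$. Then, for all positive integers $a,c\leq N^{1/2-\eps}$,
\begin{equation}\label{fam}
\tilde R(c,a,a)=\tilde R(c,a,2a)=\tilde R(c,2a,a)=0.
\end{equation}
\end{lem}

\begin{proof}
By homogeneity we may assume that $\gcd(a,c)=1$. Put $y_i=c+ia$. By Theorem \ref{desc}, we may also assume that $y_3>c_0N^{1/9}$.

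Let $W=6Ny_1y_2y_3\leq N^4$, and let $\omega$ be the number of primes dividing $W$. Each such prime divides $y_M$ for at most one residue class of $M$. By inclusion--exclusion, among any $L$ consecutive values of $M$, at least $2^{-\omega}L-2^\omega$ make $y_M$ coprime to $W$. Since $4^\omega=N^{o(1)}$ uniformly, we can choose $M$ with
\[
7\leq M\leq N^{o(1)},\qquad\gcd(y_M,W)=1.
\]
Put $z=y_M$. We claim that
\begin{equation}\label{cone}
\tilde R\big(y_i,\,(j-i)a,\,(M-j)a\big)=0\qquad(0\leq i<j\leq3).
\end{equation}

Write $(j-i,M-j)=g\cdot(p,q)$ with $p<q$ coprime, and put $h=ga$. The triple in \eqref{cone} is a permutation of $(ph,qh,y_i)$ and has sum $z$. We verify \eqref{cond} for it, with $n=p+q\leq M$ and $w=q(n-1)$.

First, $z$ is coprime to $phwN$. It is coprime to $6aN$, which deals with $N$ and with $ph=(j-i)a$. The number $w$ divides $(M-j)(M-i-g)$, where both $j$ and $i+g$ lie in $\{1,2,3\}$. For $l\in\{1,2,3\}$, a common prime factor of $z$ and $M-l$ would divide $y_l=z-(M-l)a$, which the choice of $M$ excludes.

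Choose $1\leq h_0\leq w$ with $nh_0\equiv z\pmod w$. The first two conditions in \eqref{cond} hold for
\[
h_1=h_0+wm,\qquad0\leq m<\lfloor z/(2nw)\rfloor.
\]
The third becomes $b\bar t\equiv m+h_0\bar w\pmod z$, where $b=N\overline{phw}$ is coprime to $z$. Since $z>c_0N^{1/9}$ and $nw\leq M^3$, there are at least $z^{1-\eta}$ values of $m$. Lemma \ref{kar} supplies a solution with $t\leq z^\eps$. The last condition holds because
\[
4z^2t\leq4\big((M+1)N^{1/2-\eps}\big)^{2+\eps}\leq N.
\]
By Lemma \ref{cycle}, $R$ vanishes at the triple in \eqref{cone}.

None of the equalities \eqref{exc} holds for this triple. Its last two entries are distinct. Each of the other three equalities would force $a\mid y_i$, hence $a=1$ and $c\leq M$, contrary to $y_3>c_0N^{1/9}$. This proves \eqref{cone}.

Finally, for $0<j<k\leq3$, take the pentagon of $(c,\,ja,\,(k-j)a,\,(M-k)a)$ for $\tilde R$. Three of its terms vanish by \eqref{cone}. A fourth is $a^\alpha\tilde R(j,k-j,M-k)$, which vanishes by Theorem \ref{desc} because $M\leq c_0N^{1/9}$. What remains is $\tilde R(c,ja,(k-j)a)=0$, and these are the three identities \eqref{fam}.
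\end{proof}

It remains to show that \eqref{fam} suffices. Like Dar\'oczy \cite{Da}, we exploit the difference between $2^\alpha$ and $2$, but the instances of the equation available to us are more restricted.

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $\eps<1/2$. Put $Y=N^{1/2-\eps}$. Every integer that occurs below is at most $100Y$. For large $N$, Theorem \ref{sym} shows that $\tilde F$ is symmetric in this range, and Lemma \ref{three}, applied with $\eps/2$, gives \eqref{fam}.

Since $s_\alpha(1/2)\neq0$, we can choose $\lambda$ so that $\tilde u-\lambda s_\alpha$ vanishes at $1/2$. From now on, $F$ and $R$ are the functions associated with $\tilde u-\lambda s_\alpha$. Then $F$ is symmetric, $F(a,a)=0$, and $R$ vanishes on the families in \eqref{fam}. By \eqref{rev}, $R(c,b,a)=-R(a,b,c)$. So $R$ also vanishes on the reversed families, and $R(a,b,a)=0$.

The pentagons of $(x,x,2y,y)$ and $(2x,x,y,2y)$ now reduce to
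\begin{equation}\label{flip}
R(x,x+2y,y)=0,\qquad R(2x,x+y,2y)=0.
\end{equation}
By homogeneity, the second identity says that $R$ vanishes on three-term arithmetic progressions.

Let $c\leq Y$ and $c\leq a\leq3Y$. Consider the pentagons of
\[
(a,\,c,\,a+c,\,c),\qquad(a,\,a,\,c,\,a+2c),\qquad(a-c,\,a+c,\,c,\,a+2c).
\]
In each one, three terms vanish by the preceding remarks and \eqref{flip}. The surviving terms give, in this order,
\begin{equation}\label{shear}
R(a,c,a+c)=R(a,c,a+2c)=R(2a,c,a+2c)=R(a+c,c,a+2c).
\end{equation}
If $a=c$, the last equality is trivial and the third pentagon is not needed.

Next, $R(x,y,y)=0$ reads
\begin{equation}\label{med}
F(x,2y)=F(x,y)+F(x+y,y).
\end{equation}
Two applications of it give $F(2a,2c)=F(a,c)+F(a+c,c)+F(a,a+2c)$, and so
\[
R(a,c,a+c)=2F(a,c)-F(2a,2c)=(2-2^\alpha)F(a,c).
\]
The same formula holds with $a+c$ in place of $a$. As $\alpha\neq1$, the two ends of \eqref{shear} yield
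\[
F(a+c,c)=F(a,c)\qquad(c\leq a\leq3Y).
\]
Thus $F(a,c)=f(a)$ in this range, for a function $f$ on $\Zz/c\Zz$. For $c\leq a<2c$, equation \eqref{med} gives
\[
2^\alpha F(a,c)=F(2a,c)+F(2a+c,c)=2F(2a,c).
\]
Hence $f(2a)=2^{\alpha-1}f(a)$ on all of $\Zz/c\Zz$. Every orbit of the doubling map is eventually periodic, and $2^{\alpha-1}$ is positive and different from $1$. Therefore $f=0$.

By symmetry, $F(a,c)=0$ for all $a,c\leq Y$. So $\tilde u=\lambda s_\alpha$ at every fraction of denominator at most $Y$, and $u$ agrees with $\tilde u$ away from $1/2$.
\end{proof}

\section{Optimality: proof of Theorem \ref{opt}}

We look for a line in $\Delta_3$ that no chain of conditionings can leave.

\begin{lem}\label{iso}
Let $N$ be an odd prime. Suppose that either $p=q=1$, or $p<q$ are primes with $\lfloor N/p\rfloor=\lfloor N/q\rfloor$. Assume that $n=p+q<N/2$. Then there is a solution of level $N$ that is nonzero at $p/n$ and vanishes at every other fraction of denominator at most $N/2$.
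\end{lem}

\begin{proof}
In both cases, the open interval $(N/q,N/p)$ contains no integer. For $1\leq k<N/n$, put $c_k=N-nk$. We claim that each of the pairs $(kq,c_k)$ and $(c_k,kp)$ is coprime and has sum greater than $N/2$.

We have $2k<2N/n\leq N/p$, hence $2k\leq N/q$. Equality is impossible because $N$ is odd. So both sums, $N-kp$ and $N-kq$, exceed $N/2$. Next, $\gcd(k,c_k)=\gcd(k,N)=1$. If $p<q$ and one of them divides $c_k$, then $N=lp+l'q$ with positive integers $l,l'$. This puts $l+l'$ in $(N/q,N/p)$, a contradiction. The claim follows.

In particular, neither pair is proportional to $(p,q)$. We may therefore define $G:\Delta_3\to\Rr$ to be $k^\alpha$ at $(kp,kq,c_k)$ and at its two cyclic shifts, and $0$ elsewhere. For $a+b<N$, put
\[
F(a,b)=G(a,b,N-a-b).
\]
If $F(a,b)\neq0$, then by the claim $(a,b)$ is either a multiple of $(p,q)$ or the only pair of sum less than $N$ on its ray. Hence $F$ extends to a homogeneous function of degree $\alpha$ that vanishes on every ray containing no pair of sum less than $N$. As $N$ is prime, this includes the rays of the pairs of sum $N$. On $\Delta_3$ we thus have
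\[
R(a,b,c)=G(a,b,c)-G(b,c,a)=0.
\]
The corresponding function $u$, with $u(0)=u(1)=0$, is a solution of level $N$. It satisfies $u(p/n)=n^{-\alpha}$, and the other points of its support have denominators greater than $N/2$.
\end{proof}

The case $p=q=1$ proves Theorem \ref{opt} for $x_0=1/2$. For the other assertion, put $X=\sqrt{N\log N}$. The interval $(X,2X]$ contains $(2+o(1))\sqrt{N/\log N}$ primes. On them, $\lfloor N/p\rfloor$ takes at most $N/X+1=\sqrt{N/\log N}+1$ values. For large $N$, two primes $p<q$ give the same value, and Lemma \ref{iso} applies with $x_0=p/(p+q)$ and $p+q\leq4X$. \qed

\end{document}
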